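# Standard Errors for Every Run: The Worst-Case Law of the Studentized Error in Bridge Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delta-method standard error of a bridge sampling estimate is accurate when the two samples overlap well. When they do not, it can be zero while the error is arbitrarily large. We ask whether some standard error is reliable for every target, proposal and sample size. One is obtained by removing the sample-size correction from the delta-method variance and dividing by $1-\mathcal T^2$, where $\mathcal T$ is the contraction factor of the fixed-point iteration. The result is the inverse observed information, and we determine its worst case. With independent draws, the largest probability of overestimating the log evidence by $z$ such standard errors lies between $e^{-z}$ and $4e^{-z}$ and is asymptotic to $e^{-z}$. The same holds for underestimating it. We also give a closed-form confidence bound with the efficient variance whose worst-case error probability equals its nominal level. With Markov chain draws the two tails differ: overestimates remain exponentially rare, but the worst-case probability of an underestimate is $\exp\{-3(z/2)^{2/3}\}$ up to a polynomial factor.

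**Keywords:** Bennett acceptance ratio; marginal likelihood; Markov chain Monte Carlo; Monte Carlo standard error; self-normalized inequality.

## 1 Introduction

Bridge sampling (Bennett, 1976; Meng and Wong, 1996) estimates a marginal likelihood $Z$ from $S_1$ posterior draws and $S_2$ proposal draws. The estimate $\widehat Z$ is computed by a fixed-point iteration. It is reported with a delta-method Monte Carlo standard error (MCSE) $\widehat\sigma_\delta$ for the error $\Delta=\log(\widehat Z/Z)$. Micaletto (2026a) proved that this MCSE is accurate when the effective overlap of the samples is large, and gave a check for that condition. The coverage theorem there starts at an effective overlap of 350, and a run that fails the check is left without an error bar.

The same paper studies the derivative $\mathcal T$ of the fixed-point map at its solution. One might expect to inflate the MCSE when $|\mathcal T|$ is close to one, but $\mathcal T$ turns out to vanish as the overlap grows, so conditioning is a second-order effect. That finding concerns the runs in which the MCSE is already right. We ask about all runs. *Can the contraction factor repair the MCSE at every overlap? If so, what is the worst possible law of the error, measured in repaired standard errors?*

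The repair is
$$
\widetilde\sigma^2:=\frac{\widehat\sigma_\delta^2+S_1^{-1}+S_2^{-1}}{1-\mathcal T^2}=\frac1V,\tag{1}
$$
where $V$ is the observed information of the logistic regression that bridge sampling implicitly fits. The second equality is algebra, and $V^{-1/2}$ is a classical standard error. Our point is that the tails of $\Delta/\widetilde\sigma$ can be bounded with no condition on the problem, and that their worst case can be computed.

**Contributions.**

1. *The worst-case law.* For independent draws, the supremum of $\mathbb P(\Delta\ge z\widetilde\sigma)$ over all problems and sample sizes lies between $e^{-z}$ and $\operatorname{sech}^2(z/2)$, and is asymptotic to $e^{-z}$ (Theorem 6). The interval $\log\widehat Z\pm5.1\,\widetilde\sigma$ always has 95% coverage, and 5.1 cannot be replaced by 3.6. For $\widehat\sigma_\delta$, no multiplier guarantees any coverage (Proposition 3).
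2. *A sharp bound with the efficient variance.* An explicit radius $r_L$, asymptotically $\sqrt{2L}$ times the usual MCSE, satisfies $\sup\mathbb P(\Delta\ge r_L)=e^{-L}$ for every $L>0$ (Theorem 7).
3. *Thresholds and short runs.* A small $\widetilde\sigma$ certifies a small error, even if sampling continues until $\widetilde\sigma$ is small. When $\widetilde\sigma$ is large, the error is at most of order $\log\widetilde\sigma$ (Corollary 8).
4. *Markov chain draws.* After $\widetilde\sigma$ is inflated by the square root of the relaxation time, the upper tail is still at most exponential. The worst lower tail is $\exp\{-3(z/2)^{2/3}+O(\log z)\}$ (Theorem 10). In the tails, therefore, a chain is not equivalent to a smaller independent sample.

### 1.1 Related work and what is new

**Standard errors for bridge sampling.** The asymptotic variance is due to Bennett (1976) and Meng and Wong (1996). Shirts et al. (2003) estimate it through the observed information, and Frühwirth-Schnatter (2004) by the delta method. The quantity $-\mathcal T$ is the convergence measure proposed by Hahn and Then (2010). Micaletto (2026a) identified $\mathcal T$ with the contraction factor, and (1) rearranges an identity in Section 2.4 of that paper. Micaletto and Vehtari (2025) showed that the delta-method MCSE saturates, and chose the trust threshold 0.3 by experiment.

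The closest finite-sample bound is in Micaletto (2026b), a revision of Micaletto (2026a). In the notation of Section 2, with $\sigma_N^2$ the asymptotic variance, it gives $|\Delta|\le2.1\sigma_N\sqrt L+0.9L/(NH)$ with probability at least $1-2e^{-L}$, provided the right side is at most $1/4$. Both $\sigma_N$ and $H$ are unknown in practice. That paper also shows that plug-in intervals can miss a shift of order $1/S_2$ near a perfect proposal. Theorem 7 uses observed quantities only, has the optimal leading constant, and shows that this shift is an extremal case.

**Logistic regression.** The link with logistic regression goes back to Geyer (1994). The Wald statistic is known to shrink as the data approach separation (Hauck and Donner, 1977). For independent labels at a fixed design, Chardon et al. (2026) determine the order of the worst-case quantiles of the likelihood ratio statistic. Such results do not apply here. The numbers of labels are fixed, so $\Delta$ and $V$ are not random once we condition on the design.

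**Exact intervals.** Exact confidence sets for $Z$ can be built by testing whether the estimating function has mean zero, using any test for bounded means. Examples are the empirical Bernstein inequality (Maurer and Pontil, 2009) and, when $S_1=S_2$, Gaffke's test applied to pairs of draws (Vlassis and Thomas, 2026). For bounded means the latter attains the normal quantile asymptotically (Ming et al., 2026b), which our closed-form bounds do not. These methods replace the reported error bar instead of analysing it.

**Tools.** Lemma 4 adapts the argument of Ming et al. (2026a), whose inequality for elementary symmetric polynomials is the one-sample analogue of Proposition 5(b). Moving a draw from one sample to the other to obtain an exact identity is an idea of Neal (2005). Lemma 2(b) is a form of self-concordance (Bach, 2010), and Lemma 13 uses the operator comparison of León and Perron (2004).

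**What is new.** We know of no earlier guarantee for a bridge sampling standard error that holds at every overlap. The two worst-case laws, with their sharp constants, and the exact-level bound of Theorem 7 appear to be new.

## 2 Setting

### 2.1 The estimator

Let $f\ge0$ have integral $Z\in(0,\infty)$, let $p=f/Z$, and let $g$ be a probability density. We observe posterior draws $\theta^*_1,\dots,\theta^*_{S_1}$ with law $p$ and proposal draws $\tilde\theta_1,\dots,\tilde\theta_{S_2}$ with law $g$, where $S_1,S_2\ge1$. Put $N=S_1+S_2$ and $s_i=S_i/N$, and write $\theta_1,\dots,\theta_N$ for the pooled draws. For $c\in\mathbb R$ define
$$
\pi_c=\frac{s_2e^cg}{s_1f+s_2e^cg},\qquad a(c)=\sum_{i=1}^{S_2}\{1-\pi_c(\tilde\theta_i)\},\qquad b(c)=\sum_{j=1}^{S_1}\pi_c(\theta_j^*).
$$
The estimating function $W(c)=a(c)-b(c)=S_2-\sum_k\pi_c(\theta_k)$ is non-increasing. Let $c^\star=\log Z$. We assume that the overlap $H=s_1s_2\int pg/(s_1p+s_2g)$ is positive.

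Call a run *regular* if both samples meet $\{f>0,\,g>0\}$. Then $W$ has a unique root $\widehat c=\log\widehat Z$, and $\Delta=\widehat c-c^\star$. Any other run has no finite estimate, and we take its intervals to be the whole line. Accordingly, every event involving $\Delta$ is understood to include that the run is regular.

### 2.2 Three standard errors

**Definition 1.** Let $\widehat\pi_k=\pi_{\widehat c}(\theta_k)$, and put
$$
V=\sum_k\widehat\pi_k(1-\widehat\pi_k),\qquad V_0=a(\widehat c)=b(\widehat c),\qquad \mathcal T=1-V/V_0 .
$$
With $j$ running over posterior draws and $i$ over proposal draws, define
$$
\widehat\sigma_\delta^2=\frac{\sum_j\widehat\pi_j^2+\sum_i(1-\widehat\pi_i)^2}{V_0^2}-\frac1{S_1}-\frac1{S_2},\qquad
\widehat\sigma_B^2=\frac1V-\frac1{S_1}-\frac1{S_2},\qquad
\widetilde\sigma^2=\frac1V .
$$

Here $\widehat\sigma_\delta$ is the delta-method MCSE with sample variances normalized by the sample size, and $\widehat\sigma_B^2$ is the plug-in form of Bennett's variance. Micaletto (2026a) writes $N\widehat H$ and $N\widehat H_0$ for $V$ and $V_0$.

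For fixed $p\ne g$ and fixed $s_1$, the law of large numbers gives $\widehat\sigma_B/\widehat\sigma_\delta\to1$ and $\widehat\sigma_\delta^2/\widetilde\sigma^2\to1-H/(s_1s_2)$. When $H/(s_1s_2)$ is small, all three nearly agree in long runs.

**Lemma 2 (Basic identities).**

(a) In a regular run, $|\mathcal T|<1$, identity (1) holds, and $(1-\mathcal T^2)/2\le V\le\min(2V_0,\,S_1S_2/N)$.

(b) In a regular run, for $s\ge0$ and $\omega=1-e^{-s}$,
$$
W(\widehat c-s)=\sum_k\frac{\widehat\pi_k(1-\widehat\pi_k)\,\omega}{1-\widehat\pi_k\omega}\ge V\omega,\qquad W(\widehat c+s)\le-V\omega .
$$

(c) For all real $t$, $\mathbb E\,b(c^\star+t)=e^t\,\mathbb E\,a(c^\star+t)$. Both means equal $NH$ at $t=0$.

### 2.3 A binary family

All our lower bounds use the space $\{0,1\}$ with $Z=1$, $p(0)=\varepsilon$ and $g(1)=\eta$. If all $N$ draws fall on one point $x$ with $p(x)g(x)>0$, then
$$
\widehat Z=p(x)/g(x),\qquad V=S_1S_2/N,\qquad\widehat\sigma_B=0.\tag{2}
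$$

**Proposition 3 (The delta-method MCSE certifies nothing by itself).** Fix $S_1=S_2$, and let $\varepsilon=\eta^2$ with $\eta\to0$. Then $\mathbb P(\widehat\sigma_\delta=0)\to1$, while $\Delta\to-\infty$ in probability.

Such a run passes every upper threshold on $\widehat\sigma_\delta$. The overlap check of Micaletto (2026a) does flag it.

## 3 Non-asymptotic theory

**Assumption 1 (Independent sampling).** All $N$ draws are independent.

Suprema in this section are over all $p$, $g$, $S_1$ and $S_2$. Exchanging the roles of the two samples changes the sign of $\Delta$ and preserves $V$, $\mathcal T$ and the three standard errors. Every result for the upper tail therefore holds for the lower tail too. We write $\psi(t)=t-1+e^{-t}$.

### 3.1 A maximal inequality

Order $[0,1]^N$ coordinatewise. Write $Q\preceq Q'$ if $Q(A)\le Q'(A)$ for every measurable increasing set $A$.

**Lemma 4.** Let $Q_0\preceq Q_1\preceq\dots\preceq Q_J$ be probability measures on $[0,1]^N$. Let $F_1,\dots,F_J$ be non-decreasing measurable functions with values in $[0,\infty]$ such that $F_j\,\mathrm dQ_0\le\mathrm dQ_j$. Then $Q_0(\max_jF_j\ge x)\le1/x$ for all $x>0$.

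We apply this to the vector $y$ with coordinates $y_k=1-\pi_{c^\star}(\theta_k)$, using two families of alternatives. The first tilts every draw. The second replaces $j$ proposal draws by posterior draws and forgets the labels.

Let $B_j(y)$ be the probability that independent Bernoulli variables with means $y_1,\dots,y_N$ sum to $S_1+j$. Let $\beta_j=B_j(s_1,\dots,s_1)$ be the corresponding binomial probability. Define
$$
G_t=\exp\int_0^tW(c^\star+s)\,\mathrm ds\quad(t>0),\qquad F_j=\frac{B_j(y)/B_0(y)}{\beta_j/\beta_0}\quad(1\le j\le S_2).
$$

**Proposition 5 (Two likelihood ratios).** Under Assumption 1, for every $x>0$:

(a) $\mathbb E\,G_t\le1$ for each $t>0$, and $\mathbb P(\sup_{t>0}G_t\ge x)\le1/x$;

(b) $\mathbb P(\max_jF_j\ge x)\le1/x$.

The upper bounds in the next two theorems follow from this proposition and deterministic inequalities.

### 3.2 The worst-case law

**Theorem 6 (Studentized error).** Under Assumption 1, let $\mathcal W(z)=\sup\mathbb P(\Delta\ge z\widetilde\sigma)$.

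(a) For every $z>0$,
$$
e^{-z}\le\mathcal W(z)\le\operatorname{sech}^2(z/2)\le4e^{-z}.
$$

(b) As $z\to\infty$, $e^z\,\mathcal W(z)\to1$.

(c) For every $z>0$, $\sup\mathbb P(|\Delta|>z\widetilde\sigma)\ge2e^{-z}\exp(-2e^{-z})$. Hence the two-sided worst case is asymptotic to $2e^{-z}$.

We have $2\operatorname{sech}^2(2.55)<0.049$, and the bound in (c) exceeds $0.051$ at $z=3.6$. The smallest multiplier that always gives 95% coverage thus lies between 3.6 and 5.1. In the extremal runs, one improbable proposal draw lands among the posterior draws and makes $V$ close to one.

### 3.3 A sharp bound with the efficient variance

When the proposal is good, $\widetilde\sigma$ is much larger than the actual error. The next result uses $\widehat\sigma_B$ instead. For $L>0$ put
$$
r_L=\frac{V}{V-1}\Big(\sqrt{2L}\,\widehat\sigma_B+\widehat\sigma_B^2+\frac LV\Big)\quad\text{if }V>1,\qquad r_L=\infty\quad\text{otherwise}.
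$$

**Theorem 7 (Empirical Bernstein bound).** Under Assumption 1, for every $L>0$,
$$
\sup\mathbb P(\Delta\ge r_L)=e^{-L}.
$$

The coefficient of $L/V$ cannot be lowered, by the example in the proof. Nor can $\sqrt{2L}$ be replaced by $C\sqrt L$ with $C<\sqrt2$. Indeed, by asymptotic normality the probability would then tend to $1-\Phi(C\sqrt L)$ for fixed $p\ne g$, and this exceeds $e^{-L}$ for large $L$.

### 3.4 Thresholds and short runs

**Corollary 8.** Let Assumption 1 hold.

(a) For $t,\epsilon>0$,
$$
\mathbb P(|\Delta|\ge t,\ \widetilde\sigma\le\epsilon)\le2\exp\{-\psi(t)/\epsilon^2\}.
$$
If independent batches with a fixed composition are added indefinitely, the same bound holds for the probability that this event occurs after some batch.

(b) For $L>0$,
$$
\mathbb P\{|\Delta|\ge L+\log(2+2\widetilde\sigma^2)\}\le2e^{-L}.
$$
Moreover, $2+2\widetilde\sigma^2\le6/(1-\mathcal T^2)$.

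By (a), the threshold 0.3 acquires a guarantee when it is applied to $\widetilde\sigma$: a run passes it while $|\Delta|\ge1$ with probability below $0.034$. By (b), the local convergence rate of the iteration alone bounds the error. Except with probability $2\alpha$, a finite estimate is within a factor $6/\{\alpha(1-\mathcal T^2)\}$ of $Z$.

## 4 Markov chain draws

**Assumption 2 (Reversible posterior sampler).** The posterior draws form a stationary Markov chain whose kernel $P$ is reversible with respect to $p$. On the mean-zero functions in $L^2(p)$, the spectrum of $P$ lies in $[-1,1-\gamma]$, where $0<\gamma\le1$. The proposal draws are independent of each other and of the chain.

### 4.1 A threshold on the observed overlap

**Proposition 9.** Under Assumption 2, for $v>0$ and $0<s<t$,
$$
\mathbb P(\Delta\ge t,\ V\ge v)\le\exp\{-\gamma v\,s(1-e^{s-t})\},\tag{3}
$$
and, for either choice of sign,
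$$
\mathbb P(\pm\Delta\ge t,\ V\ge v)\le\exp\{-\gamma v(1-e^{-t/2})^2\}.\tag{4}
$$

For example, a run has both $\gamma V\ge24$ and $|\Delta|\ge1$ with probability below $0.05$.

### 4.2 The worst-case law

Let $\bar\gamma=-\log(1-\gamma)$. For $\gamma\le1/2$ we have $\gamma\le\bar\gamma\le2\gamma$.

**Theorem 10 (Studentized error under MCMC).** There is an absolute constant $C$ such that, for all $0<\gamma\le1/2$ and $z\ge1$,
$$
\sup\mathbb P\big(\Delta\ge z\widetilde\sigma/\sqrt\gamma\big)\le Cz^3e^{-z}
$$
and
$$
e^{-3(z/2)^{2/3}}\le\sup\mathbb P\big(\Delta\le-z\widetilde\sigma/\sqrt{\bar\gamma}\big)\le Cz^4e^{-3(z/2)^{2/3}}.
$$
The suprema are over all problems, sample sizes and chains that satisfy Assumption 2 with the given $\gamma$. The lower bound holds for every $\gamma\in(0,1)$.

The exponent $2/3$ has a simple source. With probability $e^{-t}$ the chain starts in a region of posterior mass $e^{-t}$ on which the proposal is concentrated. It stays there for $u/\bar\gamma$ steps with probability about $e^{-u}$. Every repeated draw counts as information, so the studentized error has size $t\sqrt u$. The minimum of $t+u$ subject to $t\sqrt u=z$ is $3(z/2)^{2/3}$. The theorem says that no other mechanism is substantially more likely.

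In particular, for any $\gamma<1$, no constant inflation of $\widetilde\sigma$ restores the exponential lower tail of independent sampling.

## 5 Discussion

We suggest reporting $\widetilde\sigma$ beside the usual MCSE; by (1) it needs no further density evaluations. With independent draws, $\log\widehat Z\pm r_{\log40}$ is a 95% interval at every sample size, and its half-width tends to 2.72 MCSEs. Corollary 8(b) gives a finite interval for every regular run, however short. Each guarantee refers to an interval chosen in advance, so taking the shorter of two requires splitting the error probability.

The results have limits. We prove $\mathcal W(z)\sim e^{-z}$, but we do not know whether $\mathcal W(z)=e^{-z}$ for all large $z$. The Markov chain bounds need a lower bound on the spectral gap, and the constant in Theorem 10 is not explicit, although Proposition 9 is. The proposal must be fixed or fitted on independent draws. Finally, all results assume that the posterior draws have law $p$, so they give no protection against a sampler with the wrong target.

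## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22, 245–268.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Frühwirth-Schnatter, S. (2004). Estimating marginal likelihoods for mixture and Markov switching models using bridge sampling techniques. *Econom. J.* 7, 143–167.

Geyer, C. J. (1994). Estimating normalizing constants and reweighting mixtures. Technical Report 568, University of Minnesota.

Hahn, A. M. and Then, H. (2010). Measuring the convergence of Monte Carlo free-energy calculations. *Phys. Rev. E* 81, 041117.

Hauck, W. W. and Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. *J. Amer. Statist. Assoc.* 72, 851–853.

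Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14, 958–970.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. COLT*.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6, 831–860.

Micaletto, G. (2026a). Overlap, not moments: sample size and standard errors in bridge sampling. arXiv:2610.17403.

Micaletto, G. (2026b). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, revised version.

Micaletto, G. and Vehtari, A. (2025). Bridge sampling diagnostics. arXiv:2508.14487.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026a). Combining e-values using demi-supermartingales. arXiv:2603.10329.

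Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026b). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Neal, R. M. (2005). Estimating ratios of normalizing constants using linked importance sampling. arXiv:math/0511216.

Shirts, M. R., Bair, E., Hooker, G. and Pande, V. S. (2003). Equilibrium free energies from nonequilibrium measurements using maximum-likelihood methods. *Phys. Rev. Lett.* 91, 140601.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.** (a) By the definitions,
$$
\sum_j\widehat\pi_j^2+\sum_i(1-\widehat\pi_i)^2=2V_0-V=(1+\mathcal T)V_0,\qquad V=(1-\mathcal T)V_0>0 .
$$
The sum of squares is positive. This gives $|\mathcal T|<1$, $V\le2V_0$ and (1). The sum is also at most $2V_0^2$, so $V_0\ge(1+\mathcal T)/2$ and $V\ge(1-\mathcal T^2)/2$. Finally $\sum_k\widehat\pi_k=S_2$, so $V\le Ns_1s_2$ by concavity.

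(b) We have $\pi_{\widehat c-s}(\theta_k)=\widehat\pi_k(1-\omega)/(1-\widehat\pi_k\omega)$. Subtract this from $\widehat\pi_k$ and sum over $k$. The second inequality follows by exchanging $\pi$ and $1-\pi$.

(c) At $c=c^\star+t$ we have $s_1p\,\pi_c=e^ts_2g\,(1-\pi_c)$ pointwise. Integrate this identity. ∎

**Proof of Proposition 3.** With probability tending to one, all posterior draws equal 1 and all proposal draws equal 0. Then $\widehat\pi$ is constant within each sample, so $\widehat\sigma_\delta=0$. With $\ell_x=p(x)/g(x)$, the estimating equation reads $\ell_0/(\ell_0+\widehat Z)=\widehat Z/(\ell_1+\widehat Z)$. Hence $\widehat Z^2=\ell_0\ell_1=\eta(1+\eta)\to0$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 4.** Let $A_0=\emptyset$ and $A_j=\{\max_{i\le j}F_i\ge x\}$. Each $A_j$ is an increasing set, and $F_j\ge x$ on $A_j\setminus A_{j-1}$. Therefore
$$
xQ_0(A_J)\le\sum_{j=1}^J\{Q_j(A_j)-Q_j(A_{j-1})\}\le\sum_{j=1}^J\{Q_j(A_j)-Q_{j-1}(A_{j-1})\}=Q_J(A_J)\le1.\qquad∎
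$$

**Proof of Proposition 5.** Let $\nu_p$, $\nu_g$ and $\nu$ be the laws of $1-\pi_{c^\star}$ under $p$, $g$ and $s_1p+s_2g$. Then
$$
s_1\,\nu_p(\mathrm du)=u\,\nu(\mathrm du),\qquad s_2\,\nu_g(\mathrm du)=(1-u)\,\nu(\mathrm du).\tag{5}
$$
In particular $\nu_p$ is stochastically larger than $\nu_g$.

(a) Put $D_t(u)=u+(1-u)e^t$. Integrating $W$ gives $G_t=e^{tS_2}/\prod_kD_t(y_k)$, which is non-decreasing in $y$. Its mean is $m_1^{S_1}m_2^{S_2}$, where $m_1=\int D_t^{-1}\mathrm d\nu_p$ and $m_2=e^t\int D_t^{-1}\mathrm d\nu_g$. By (5), $s_1m_1+s_2m_2=1$. The weighted inequality of arithmetic and geometric means now gives $\mathbb E\,G_t\le1$.

Let $Q_0$ be the law of $y$, and let $\mathrm dQ_t=G_t\,\mathrm dQ_0/\mathbb E\,G_t$. Then $G_t\,\mathrm dQ_0\le\mathrm dQ_t$. Each $Q_t$ is a product measure, and $D_t/D_{t'}$ is non-decreasing for $0\le t<t'$. Hence $Q_t\preceq Q_{t'}$. Apply Lemma 4 to finite sets of rational $t$ and to levels $x'<x$. The claim follows from continuity in $t$ on letting $x'\uparrow x$.

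(b) Now let $Q_j$ be the law of a uniformly permuted vector with independent entries, $S_1+j$ from $\nu_p$ and $S_2-j$ from $\nu_g$. Coupling one entry monotonically shows that $Q_{j-1}\preceq Q_j$. By (5), the density of $Q_j$ with respect to $\nu^{\otimes N}$ is
$$
\binom N{S_1+j}^{-1}\sum_{|I|=S_1+j}\ \prod_{k\in I}\frac{y_k}{s_1}\prod_{k\notin I}\frac{1-y_k}{s_2}=\frac{B_j(y)}{\beta_j}.
$$
So $B_0>0$ almost surely under $Q_0$, and $F_j\,\mathrm dQ_0\le\mathrm dQ_j$. The $F_j$ are symmetric functions, so their joint law under $Q_0$ is their law in the run.

It remains to check monotonicity. We have $B_0(y)=0$ exactly when fewer than $S_1$ coordinates are positive or more than $S_1$ equal one. Set $F_j=0$ in the first case and $F_j=\infty$ in the second. These cases form a decreasing and an increasing set, so it suffices to vary one coordinate within $\{B_0>0\}$.

Write $B_j=(1-y_k)C_j+y_kC_{j-1}$, where $C_j$ is the probability that the other Bernoulli variables sum to $S_1+j$. The derivative of $B_j/B_0$ in $y_k$ is
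$$
(C_{j-1}C_0-C_jC_{-1})/B_0^2 .
$$
This is non-negative, because the law of a sum of independent Bernoulli variables is log-concave. Lemma 4 applies. ∎

**An auxiliary variable.** Fix a regular run and put $q_k=1-\widehat\pi_k$, so that $\sum_kq_k=S_1$. Let $\xi_k$ be independent Bernoulli variables with means $q_k$. We write $\mathsf P$ and $\mathsf E$ for their law, with the run held fixed. The integer-valued variable $X=\sum_k\xi_k-S_1$ has mean zero and variance $V$. Put
$$
w_j=\mathsf P(X=j),\qquad M=\mathsf EX_+=\mathsf EX_-,\qquad \zeta=\sum_kq_k(1-q_k)^2 .
$$
The support of $X$ is an interval of integers, so $w_0>0$. Under the law tilted by $e^{sX}$, the $\xi_k$ are independent with means $1-\pi_{\widehat c-s}(\theta_k)$. At $s=\Delta$ these means are the $y_k$. Consequently
$$
W(\widehat c-s)=\frac{\mathsf EXe^{sX}}{\mathsf Ee^{sX}},\qquad G_\Delta=\mathsf Ee^{\Delta X}\ \ (\Delta>0),\qquad F_j=e^{j\Delta}\,\frac{w_j/w_0}{\beta_j/\beta_0}.\tag{6}
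$$

**Lemma 11 (Bernoulli sums with integer mean).**

(a) If a sum $K$ of $N$ independent Bernoulli variables has integer mean $r$, then
$$
\mathsf P(K=r-1)\le\frac{N-r}{N-r+1}\,\mathsf P(K=r).
$$

(b) $Vw_0\le\min(2M,\,M+\zeta)$ and $M\ge V/(2+2V)$.

(c) For $t\ge0$,
$$
\mathsf Ee^{tX}\ge\max\Big\{e^{V\psi(t)},\ 1+\frac{2V}{1+V}\sinh^2(t/2)\Big\}.
$$

*Proof.* (a) Hoeffding (1956, Corollary 2.1) showed the following. For any function $h$, the maximum of $\mathsf Eh(K)$ at fixed $N$ and fixed mean is attained when all success probabilities outside $\{0,1\}$ are equal. The claimed inequality is linear in the law of $K$. We may therefore assume that $K$ is constant, which is trivial, or that $K=r-r'+\mathrm{Bin}(n',r'/n')$ with $0<r'<n'$ and $n'-r'\le N-r$. In the second case the ratio of the two probabilities is $(n'-r')/(n'-r'+1)$.

(b) Put $X_k=X-\xi_k$ and $v_k=q_k(1-q_k)$. Writing $X=\sum_k(\xi_k-q_k)$ in $M=\mathsf E[X;X\ge1]=\mathsf E[X;X\ge0]$ gives
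$$
M=\sum_kv_k\mathsf P(X_k=0)=\sum_kv_k\mathsf P(X_k=-1).
$$
Also $w_0=(1-q_k)\mathsf P(X_k=0)+q_k\mathsf P(X_k=-1)$ for every $k$. Multiply by $v_k$ and sum. The first terms contribute at most $\min(M,\zeta)$ and the second at most $M$. Finally $w_0\ge1-\mathsf E|X|=1-2M$, so $V(1-2M)\le2M$.

(c) For the first bound, integrate the first identity in (6) and use Lemma 2(b). For the second, convexity gives $e^{tx}-1\ge x_+(e^t-1)+x_-(e^{-t}-1)$ for all integers $x$. Hence $\mathsf Ee^{tX}\ge1+4M\sinh^2(t/2)$, and (b) applies. ∎

**Lemma 12.** In a regular run, $\Delta\ge r_L$ implies $\max_jF_j\ge e^L$.

*Proof.* Write $\sigma=\widehat\sigma_B$, and define $n$ by $1/n=1/V-1/S_1$. Since $r_L$ is finite, $1<V<n\le S_2$. Moreover
$$
\sigma^2=\frac1n-\frac1{S_2},\qquad \frac1{S_1}\sum_kq_k^2=\frac{S_1}{S_1+n}.
$$
Jensen's inequality with weights $q_k/S_1$ gives, for $s\ge0$,
$$
S_1+W(\widehat c-s)=\sum_k\frac{q_ke^s}{1+q_k(e^s-1)}\ge\frac{(S_1+n)S_1e^s}{n+S_1e^s}.
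$$
Let $i$ be an integer with $1\le i<n$. The right side equals $S_1+i$ at $e^s=(1+i/S_1)/(1-i/n)$. So the tilted mean of $X$ equals $i$ for some $s$ no larger than this value. Lemma 11(a) for that tilted law yields
$$
\frac{w_i}{w_{i-1}}\ge\frac{1-i/n}{1+i/S_1}\cdot\frac{S_2-i+1}{S_2-i}.
$$
Since $\beta_i/\beta_{i-1}=(S_2-i+1)S_1/\{(S_1+i)S_2\}$, we obtain
$$
\frac{\beta_i/\beta_{i-1}}{w_i/w_{i-1}}\le\frac{1-i/S_2}{1-i/n}=1+h(i),\qquad h(x):=\frac{\sigma^2x}{1-x/n}.
$$
By (6), $\log F_j\ge\sum_{i\le j}\{\Delta-h(i)\}$ for $1\le j<n$.

Put $n'=n-1$ and $\rho=n/n'$. Since $n>V$, the hypothesis gives
$$
\Delta\ge\rho\sigma^2+\rho\sigma\sqrt{2L}+L/n'.
$$
If $\sigma=0$, then $n=S_2$, and $j=n'$ proves the claim. Otherwise define $u\in(0,n')$ by $1/u=1/n'+\rho\sigma/\sqrt{2L}$. The function $h$ is increasing, and
$$
h(x+1)=\rho\sigma^2+\frac{\rho^2\sigma^2x}{1-x/n'} .
$$
In particular $\Delta>h(1)$. Therefore
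$$
\begin{aligned}
\max_j\log F_j&\ge\sum_{1\le i<n}\{\Delta-h(i)\}_+\ge\int_0^u\{\Delta-h(x+1)\}\,\mathrm dx\\
&\ge u\Big\{\rho\sigma\sqrt{2L}+\frac L{n'}-\frac{\rho^2\sigma^2u}{2(1-u/n')}\Big\}=L,
\end{aligned}
$$
where the last step uses $u/(1-u/n')=\sqrt{2L}/(\rho\sigma)$. ∎

**Proof of Theorem 6.** (a) Suppose that $\Delta\ge z/\sqrt V$. We use (6) and Lemma 11(c).

If $V\le1$, then, since $\sinh(x)/x$ is increasing,
$$
G_\Delta\ge1+V\sinh^2\{z/(2\sqrt V)\}\ge1+\sinh^2(z/2)=\cosh^2(z/2).
$$
If $V\ge1$, then $\log G_\Delta\ge V\psi(z/\sqrt V)\ge\psi(z)$, because $\psi(t)/t^2=\int_0^1(1-x)e^{-tx}\mathrm dx$ is decreasing. Also $\psi'(z)=1-e^{-z}\ge\tanh(z/2)$, so $\psi(z)\ge2\log\cosh(z/2)$.

In both cases $G_\Delta\ge\cosh^2(z/2)$, and Proposition 5(a) gives the upper bound.

For the lower bound, take the binary family with $\varepsilon=0$, $S_2=1$ and $\eta=\exp(-z\sqrt{1+1/S_1})$. With probability $\eta$ all draws equal 1, and then $\Delta=z\widetilde\sigma$ by (2). Let $S_1\to\infty$.

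(b) Fix $\lambda\in(0,1)$. By Proposition 5(b), it suffices to show that, for all large $z$, every regular run with $\Delta\ge z/\sqrt V$ has $\max_jF_j\ge\lambda e^z$. Suppose this fails along a sequence of runs with $z\to\infty$, and put $t=z/\sqrt V$. The binomial law has its mode at $S_1$, so $\beta_j\le\beta_0$. Then (6) gives
$$
w_j\le\lambda w_0\,e^{z-jt}\qquad(j\ge1).\tag{7}
$$

*Step 1: $\limsup V\le1$.* If $V\ge9$, then
$$
r_z\le\tfrac98\{\sqrt{2z}+(z+1)/3\}/\sqrt V\le t
$$
for large $z$, and Lemma 12 gives a contradiction. So eventually $V<9$ and $t\ge z/3$. By Lemma 11(c) and (7),
$$
e^{V(t-2)}\le\mathsf Ee^{(t-1)X}\le1+e^z .
$$
Hence $z\sqrt V\le z+19$, and $t\ge(1-o(1))z$.

*Step 2: $V+\zeta\le1+O(e^{-z/4})$.* Take $s=z/3$. Since $\mathsf Ee^{sX}\ge1$, (6) and (7) give
$$
W(\widehat c-s)\le1+\mathsf E\big[(X-1)_+e^{sX}\big]\le1+\sum_{j\ge2}(j-1)e^{z-j(t-s)}=1+O(e^{-z/4}).
$$
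On the other hand, the identity in Lemma 2(b) gives $W(\widehat c-s)\ge V\omega+\zeta\omega^2$ with $\omega=1-e^{-z/3}$. This proves the step. In particular $t\ge z-o(1)$.

*Step 3.* By (7),
$$
\frac M{w_0}=\sum_{j\ge1}\frac{jw_j}{w_0}\le\frac{\lambda e^{z-t}}{(1-e^{-t})^2}\le\lambda+o(1).\tag{8}
$$
Since $M/w_0\ge V/2$, the first inequality in (8) shows that $Ve^{z/\sqrt V-z}$ is bounded. For $z>2$ this expression is decreasing in $V\in(0,1]$, and it tends to infinity at each fixed $V<1$. Hence $V\to1$, and $\zeta\to0$ by Step 2.

Lemma 11(a), applied to the $\xi_k$ and to the $1-\xi_k$, gives $w_{\pm1}\le w_0$. So $3w_0\ge1-V/4$ by Chebyshev's inequality. Lemma 11(b) now gives $M/w_0\ge V-\zeta/w_0\to1$, which contradicts (8).

(c) Take $S_1=S_2=S$ and $\varepsilon=\eta=e^{-z}/S$, and let $S\to\infty$. Consider the event that exactly one proposal draw equals 1 and no posterior draw equals 0. Its probability tends to $e^{-z}\exp(-2e^{-z})$.

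On this event $W(c)\to1-2e^{-z}\sinh c$ and $-W'(c)\to2e^{-z}\cosh c$, locally uniformly in $c$. So $\Delta$ tends to the solution $d>z$ of $2\sinh d=e^z$, and $V=-W'(\widehat c)\to\coth d>1$. Thus $\Delta>z\widetilde\sigma$ for large $S$. The mirror event has the same probability and gives $\Delta<-z\widetilde\sigma$. ∎

**Proof of Theorem 7.** The upper bound follows from Lemma 12 and Proposition 5(b).

For the lower bound, take $v=S_1S_2/N>1$, $\varepsilon=0$ and $\eta=\exp\{-L/(v-1)\}$. With probability $\eta^{S_2}$ all draws equal 1, and then $\Delta=r_L$ by (2). Letting $S_1\to\infty$ and then $S_2\to\infty$ gives $\eta^{S_2}\to e^{-L}$. ∎

**Proof of Corollary 8.** By symmetry we treat only $\Delta>0$.

(a) If $\Delta\ge t$, Lemma 2(b) gives
$$
\log G_t\ge V\int_0^t(1-e^{s-t})\,\mathrm ds=V\psi(t).
$$
Apply Markov's inequality to $G_t$. When batches of fixed composition are added, $s_1$ does not change. So $G_t$ is a product of independent batch factors, each with mean at most one by Proposition 5(a). It is a non-negative supermartingale, and Ville's inequality gives the same bound.

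(b) Let $M'=V/(2+2V)<1/2$. By (6) and Lemma 11(c),
$$
G_\Delta\ge1+M'(e^\Delta+e^{-\Delta}-2)\ge M'e^\Delta .
$$
Since $1/M'=2+2\widetilde\sigma^2$, Proposition 5(a) gives the probability bound. The last claim follows from Lemma 2(a). ∎

## Appendix C. Proofs for Section 4

For real $\lambda$ with $(1-\gamma)e^\lambda<1$, put
$$
\phi(\lambda)=\frac{\gamma(e^\lambda-1)}{1-(1-\gamma)e^\lambda}.
$$
The function $1+\phi/\gamma$ is the moment generating function of a geometric variable with mean $1/\gamma$. So $\phi$ is convex, and $\phi(0)=0$.

**Lemma 13.** Let $Y=\sum_{j=1}^{S_1}y(\theta_j^*)$, where $0\le y\le1$ and the chain satisfies Assumption 2. Then
$$
\log\mathbb Ee^{\lambda Y}\le\phi(\lambda)\,\mathbb EY .
$$
The same holds for sums over independent draws, with any $\gamma\in(0,1]$.

*Proof.* Write $e^{\lambda y}=1/(1+\gamma\xi)$. The function $\xi$ is bounded, has constant sign, and satisfies $\inf\xi>-1$. Put $m=\mathbb E_p[\xi/(1+\xi)]$ and $R=1-\gamma m$.

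For real $h\in L^2(p)$, the spectral gap and the Cauchy–Schwarz inequality give
$$
\langle h,Ph\rangle\le(1-\gamma)\mathbb E_ph^2+\gamma(\mathbb E_ph)^2\le\mathbb E_p\big[h^2\{1-\gamma+\gamma(1+\xi)(1-m)\}\big].
$$
Since $\xi m\ge0$, the expression in braces is at most $R(1+\gamma\xi)$.

Let $D$ be multiplication by $e^{\lambda y/2}$. The operator $DPD$ is self-adjoint and preserves positivity, so its norm is the supremum of its quadratic form on the unit sphere. We have just shown that this is at most $R$. Also $\|D1\|^2=1-\gamma\,\mathbb E_p[\xi/(1+\gamma\xi)]\le R$. Hence
$$
\mathbb Ee^{\lambda Y}=\langle D1,(DPD)^{S_1-1}D1\rangle\le R^{S_1}\le e^{-\gamma mS_1}.
$$
Finally $-\gamma m=\mathbb E_p\phi(\lambda y)\le\phi(\lambda)\mathbb E_py$ by convexity. Independent draws form a reversible chain with gap one, so the argument covers them too. ∎

**Proof of Proposition 9.** For real $s$ let $\lambda_s=\log(1-\gamma+\gamma e^s)$. Then $\phi(-\lambda_s)=-e^{-s}(e^{\lambda_s}-1)$. Apply Lemma 13 to $b$, and with $\gamma=1$ to $a$. By independence and Lemma 2(c),
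$$
\log\mathbb Ee^{\lambda_sW(c^\star+s)}\le(e^{\lambda_s}-1)\{\mathbb E\,a(c^\star+s)-e^{-s}\,\mathbb E\,b(c^\star+s)\}=0 .
$$

If $\Delta\ge t$ and $V\ge v$, Lemma 2(b) gives $W(c^\star+s)\ge v(1-e^{s-t})$ for $0<s<t$. Since $\lambda_s\ge\gamma s$, Markov's inequality gives (3). Taking $s=t/2$ gives (4) with the plus sign.

If $\Delta\le-t$ and $V\ge v$, then $W(c^\star-t/2)\le-v(1-e^{-t/2})$. Since $\lambda_{-t/2}\le-\gamma(1-e^{-t/2})$, Markov's inequality gives (4) with the minus sign. ∎

Proposition 9 is weak when $\gamma v$ is small, and its lower-tail bound does not vanish as $t\to\infty$. The next lemma supplies the missing factor $e^{-t}$.

**Lemma 14.** Let Assumption 2 hold with $\gamma\le1/2$. If $u>0$, $0<\epsilon\le1/2$ and $e^t\ge8/\epsilon^2$, then, for either sign,
$$
\mathbb P(\pm\Delta\ge t,\ \bar\gamma V\ge u)\le\frac8{\epsilon^2}\cdot\frac{e^{-t-(1-2\epsilon)u}}{1-e^{-u/2}} .
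$$

*Proof.* Take the minus sign and $c=c^\star-t$. Define the independent variables
$$
Y=\sum_j\pi_c(\theta_j^*)\{2-\pi_c(\theta_j^*)\},\qquad Y'=a(c).
$$
Both have summands in $[0,1]$, and $\mathbb EY\le2e^{-t}\,\mathbb EY'$ by Lemma 2(c).

On the event in question $c\ge\widehat c$, so $Y\ge b(c)\ge Y'$. Also
$$
Y\ge\sum_j\widehat\pi_j(2-\widehat\pi_j)=\sum_j\widehat\pi_j(1-\widehat\pi_j)+a(\widehat c)\ge V .
$$
With $\lambda=(1-\epsilon)\bar\gamma$ and $\lambda'=\epsilon\bar\gamma$, the event therefore implies
$$
(e^{\lambda Y}-1)e^{-\lambda'Y'}\ge e^{(\lambda-\lambda')Y}(1-e^{-\lambda Y})\ge e^{(1-2\epsilon)u}(1-e^{-u/2}).\tag{9}
$$

We have $e^\lambda-1\le2\gamma$ and $1-(1-\gamma)e^\lambda=1-e^{-\epsilon\bar\gamma}\ge\epsilon\gamma$. Hence $\phi(\lambda)\le2\gamma/\epsilon$. Since $e^{\lambda'}-1\ge\epsilon\gamma$,
$$
\phi(-\lambda')=-\frac{\gamma(e^{\lambda'}-1)}{e^{\lambda'}-1+\gamma}\le-\frac{\gamma\epsilon}2 .
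$$
Put $x=\gamma\epsilon\,\mathbb EY'/2$ and $\alpha=8e^{-t}/\epsilon^2\le1$. By Lemma 13, the left side of (9) has mean at most $(e^{\alpha x}-1)e^{-x}$. By convexity this is at most $\alpha$, and Markov's inequality gives the bound.

For the plus sign, exchange the two samples. Lemma 13 applies to both. ∎

**Proof of Theorem 10.** *Upper bounds.* By enlarging $C$, we may assume that $z$ exceeds an absolute constant. Put $U=\gamma V$ for the plus sign and $U=\bar\gamma V$ for the minus sign. In both cases
$$
\gamma V\le U\le\bar\gamma V\le2\gamma V .
$$
We split the event $\{\pm\Delta\sqrt U\ge z\}$ according to $U$. All implied constants are absolute.

*(i) $U\le1$.* For $k\ge1$, on $(k+1)^{-2}\le U\le k^{-2}$ we have $\pm\Delta\ge kz$. Lemma 14 with $\epsilon=1/z$ bounds this part by $O(z^2k^2e^{-kz})$. The sum over $k$ is $O(z^2e^{-z})$.

*(ii) $1\le U\le z$.* Cover this range by $O(z^2)$ intervals $[u,u+1/z]$ with $1\le u\le z$. On each of them,
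$$
\pm\Delta\ge t:=z/\sqrt u-1\ge\sqrt z-1 .
$$

For the minus sign, Lemma 14 with $\epsilon=1/z$ gives the bound $O(z^2)\exp(-z/\sqrt u-u)$. The inequality of arithmetic and geometric means gives $z/\sqrt u+u\ge3(z/2)^{2/3}$. The total is $O(z^4e^{-3(z/2)^{2/3}})$.

For the plus sign, use (3) with $s=t-\log z$. Since $t\le z$, the exponent has size
$$
u(t-\log z)(1-1/z)\ge z\sqrt u-u(\log z+2).
$$
The right side is concave in $u$. It is at least $z-\log z-2$ at both $u=1$ and $u=z$, and hence in between. The total is $O(z^3e^{-z})$.

*(iii) $z\le U\le z^2$.* Cover this range by $O(\log z)$ intervals $[u,2u]$ with $z\le u\le z^2$. Put $t=z/\sqrt{2u}$, so that $\pm\Delta\ge t$ and $1-e^{-t/2}\ge1/4$. For the minus sign, (4) gives the bound $e^{-z/32}$. For the plus sign, (3) with $s=t/2$ gives $\exp(-z^{3/2}/12)$. Each total is negligible compared with the corresponding bound in (ii).

*(iv) $U\ge z^2$.* Use the intervals $[u,2u]$ with $u=2^kz^2$, $k\ge0$, and put $t=z/\sqrt{2u}\le1$. Let
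$$
P_u=\mathbb P(\pm\Delta\ge t,\ U\ge u),\qquad h=\gamma NH .
$$
We bound $P_u$ in three ways.

First, (4) and $(1-e^{-t/2})^2\ge t^2/8$ give $P_u\le e^{-z^2/32}$.

Second, $V_0\le a(c^\star)$ if $\Delta\ge0$, and $V_0\le b(c^\star)$ if $\Delta\le0$. Since $U\le4\gamma V_0$, Markov's inequality and Lemma 2(c) give $P_u\le4h/u$.

Third, let $\Sigma=\mathbb E\,a+\mathbb E\,b$, evaluated at $c^\star\pm t$. By Lemma 2(c) and monotonicity, $|\mathbb E\,W(c^\star\pm t)|=\Sigma\tanh(t/2)$ and $\Sigma\ge NH$. By the spectral theorem, the variance of a sum along the chain is at most $2/\gamma$ times its value for independent draws. So $\operatorname{Var}W(c^\star\pm t)\le2\Sigma/\gamma$. On $\{\pm\Delta\ge t\}$, the variable $W(c^\star\pm t)$ is zero or has the sign opposite to its mean. Chebyshev's inequality gives
$$
P_u\le\frac2{h\tanh^2(t/2)}\le\frac{36u}{hz^2}\le\frac{4u}h .
$$

Combining the three bounds by a geometric mean,
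$$
P_u\le2e^{-z^2/64}\min(u/h,\,h/u)^{1/2}.
$$
The sum over $k$ is $O(e^{-z^2/64})$, uniformly in $h$. Adding (i)–(iv) proves both upper bounds.

*Lower bound.* Take the binary family with $\eta=0$. At each step, let the chain draw afresh from $p$ with probability $\gamma$ and stay where it is otherwise. This chain is reversible with spectral gap $\gamma$. Put
$$
u=(z/2)^{2/3},\qquad S_1=\lceil u/\bar\gamma\rceil,\qquad v=S_1S_2/N,\qquad \varepsilon=\exp(-z/\sqrt{\bar\gamma v}).
$$
All draws equal 0 with probability at least $\varepsilon(1-\gamma)^{S_1-1}\ge\varepsilon e^{-u}$. On that event, (2) gives $\Delta=-z\widetilde\sigma/\sqrt{\bar\gamma}$.

As $S_2\to\infty$, $\bar\gamma v\to\bar\gamma S_1\ge u$. The supremum is therefore at least
$$
\exp(-z/\sqrt u-u)=\exp\{-3(z/2)^{2/3}\}.\qquad∎
$$
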